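# A short proof of the multiflow locking theorem for partial cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partial cut is a pair of disjoint nonempty sets of terminals. A family of partial cuts is *lockable* if every undirected network on these terminals has a multiflow that is a maximum $(A,B)$-flow for all members $(A,B)$ at once. Extending a theorem of Karzanov and Lomonosov, Hirai proved that a family is lockable exactly when it contains neither a pairwise crossing triple nor an irregularly crossing pair. He also proved that the multiflow can then be chosen integral in every properly inner Eulerian network.

We give a simpler proof of both statements. Sufficiency follows by induction with one kind of step: split off an edge of a minimum $(A,B)$-cut at an end lying outside $A\cup B$. This step treats inner nodes and terminals alike and needs no degree reduction. Necessity is read off from a path and two small trees. The only outside result used is the max-flow min-cut theorem.

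## 1 Introduction

A *network* $(G,T,c)$ consists of a finite undirected graph $G=(V,E)$, a set $T\subseteq V$ of *terminals*, and capacities $c:E\to\mathbf R_+$. The nodes outside $T$ are *inner nodes*. A *multiflow* $f$ assigns a value $f(P)\ge 0$ to each path $P$ between two distinct terminals, so that the paths through any edge $e$ have total value at most $c(e)$. Paths may pass through other terminals. The multiflow is *integral* if all its values are integers. The *degree* of a node is the total capacity of its edges, loops counted twice. The network is *inner Eulerian* if the capacities are integers and the inner nodes have even degrees.

A *partial cut* on $T$ is a pair $(A,B)$ of disjoint nonempty subsets of $T$. An *$(A,B)$-path* has one end in $A$ and the other in $B$. A multiflow *locks* $(A,B)$ if its $(A,B)$-paths form a maximum $(A,B)$-flow. A family $\mathcal A$ of partial cuts is *lockable* if every network with terminal set $T$ has a multiflow locking all members of $\mathcal A$.

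Lovász [11] and Cherkassky [1] proved that the family of pairs $(\{t\},T\setminus\{t\})$ is lockable. Karzanov and Lomonosov then settled the question for all families of bipartitions. Two bipartitions *cross* if each side of one meets each side of the other.

**Theorem 1.1** ([9]). *A family of bipartitions of $T$ is lockable if and only if no three of its members cross pairwise. In that case, every inner Eulerian network has an integral multiflow locking the family.*

Proofs can be found in [3, 10], and algorithms in [8]. Hirai [5] extended the theorem to partial cuts. Write
$$(A,B)\preceq(C,D)\quad\text{if}\quad A\subseteq C\ \text{ and }\ B\supseteq D.$$
Two partial cuts $(A,B)$ and $(C,D)$ are *laminar* if $(A,B)$ is comparable in this order with $(C,D)$ or with $(D,C)$. Otherwise they *cross*, and they cross *irregularly* if in addition $A\cup B\ne C\cup D$. When $A\cup B=C\cup D$, crossing again means that each of $A,B$ meets each of $C,D$. A network is *properly inner Eulerian* for $\mathcal A$ if its capacities are integers and, for each $(A,B)\in\mathcal A$, all nodes outside $A\cup B$ have even degrees. A terminal outside $A\cup B$ for some $(A,B)\in\mathcal A$ is called *improper*.

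**Theorem 1.2** ([5]). *A family $\mathcal A$ of partial cuts on $T$ is lockable if and only if it contains neither a pairwise crossing triple nor an irregularly crossing pair. In that case, every network that is properly inner Eulerian for $\mathcal A$ has an integral multiflow locking $\mathcal A$.*

Hirai notes that this follows from his general theory [6, 7], and he gives a direct proof by splitting-off. That proof uses one gadget to bring the inner nodes to degree four and another to bring the improper terminals to degree two. It then eliminates the inner nodes, and finishes with a separate argument for the improper terminals. For crossing triples it refers to [10].

We prove Theorem 1.2 with no gadgets and no second phase, and we do not assume Theorem 1.1. The splitting-off method goes back to Lovász [11]. The form we use comes from the proof of Theorem 1.1 by Frank, Karzanov and Sebő [3]: at most two maximal minimum cuts separate the ends of an edge in a given direction, and a degree count yields a second edge that avoids both.

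Two observations make this scheme work for partial cuts. First, it suffices to split edges that already lie in a minimum $(A,B)$-cut, at an end $y\notin A\cup B$. Second, if minimum cuts are ordered *together with their partial cuts*, then the property $y\notin A\cup B$ passes to all the maximal ones. After that, it does not matter whether $y$ is a terminal.

## 2 Proof

We regard partial cuts as ordered pairs and assume that $\mathcal A$ contains $(B,A)$ whenever it contains $(A,B)$. This affects none of the conditions in Theorem 1.2.

For disjoint $X,Y\subseteq V$, let $c(X,Y)$ be the total capacity of the edges between them, and put $c(X)=c(X,V\setminus X)$. An edge $xy$ *leaves* $X$ if $x\in X$ and $y\notin X$. An *$(A,B)$-cut* is a set $X$ with $A\subseteq X\subseteq V\setminus B$, and $\kappa_{A,B}$ is the minimum of $c(X)$ over these sets. The complement of a minimum $(A,B)$-cut is a minimum $(B,A)$-cut. The max-flow min-cut theorem [2] says that a maximum $(A,B)$-flow has value $\kappa_{A,B}$.

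**Only-if part.** Suppose that $f$ locks $(A,B)$ and that $X$ is a minimum $(A,B)$-cut. The $(A,B)$-paths have total value $c(X)$, and each of them crosses the cut. Hence they use up its capacity, and those of positive value cross it only once. This gives:

(L) *If $xy$ leaves $X$, then $xy$ is saturated. Every path of positive value through $xy$, traversed so that $x$ precedes $y$, starts in $A$ and ends in $B$.*

Let $\mathcal A$ be lockable. In the networks below all capacities are one, and the terminals not mentioned are isolated.

*No pair crosses irregularly.* Let $(A,B),(C,D)\in\mathcal A$ with $A\cup B\neq C\cup D$. By symmetry, assume that there is $s\in A\setminus(C\cup D)$. We claim that
$$B\not\subseteq C\quad\Longrightarrow\quad C\subseteq A\ \text{ and }\ B\cap D\ne\emptyset. \tag{2.1}$$
Take $b\in B\setminus C$ and any $p\in C$. If $b\in D$, let the network be the path $p,s,b$. Otherwise let it be the path $p,s,b,q$ for some $q\in D$. The whole path is the only $(C,D)$-path, so a multiflow locking $\mathcal A$ gives it value one. The edge $sb$ leaves every $(A,B)$-cut. By (L), $p$ lies in $A$ and the other end of the path lies in $B$. This proves (2.1), which also holds with $C$ and $D$ exchanged.

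Since $B$ is not contained in both $C$ and $D$, we may assume $B\not\subseteq C$. Then $C\subseteq A$, so $B\cap C=\emptyset$. The exchanged form of (2.1) now gives $B\subseteq D$. Thus $(C,D)\preceq(A,B)$, and the pair is laminar.

*No three members cross pairwise.* Suppose that $(A_i,B_i)\in\mathcal A$, $i=1,2,3$, cross pairwise. By the above, they are bipartitions of one set $S$. The *type* of $t\in S$ is $\{i: t\in A_i\}$. By pairwise crossing, any prescription of two of the three indices is realized by some terminal. So if a type is missing, the three types that differ from it in exactly one index all occur.

After exchanging $A_i$ and $B_i$ for suitable $i$, either no type is missing or $\emptyset$ is missing. Hence there are terminals $t_i$ of type $\{i\}$ for $i=1,2,3$. Join an inner node $u$ to $t_1,t_2,t_3$ and to a node $v$ chosen as follows.

(a) If the type $\{1,2,3\}$ occurs, let $v$ be a terminal of this type.

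(b) Otherwise there are terminals $s_i$ of type $\{1,2,3\}\setminus\{i\}$. Let $v$ be a new inner node, joined also to $s_1,s_2,s_3$.

For $\{i,j,k\}=\{1,2,3\}$, the set $A_i\cup\{v\}$ is a minimum $(A_i,B_i)$-cut. Indeed, in (a) it has capacity two, and $t_iut_j$, $vut_k$ are edge-disjoint $(A_i,B_i)$-paths. In (b) it has capacity three, and $t_iut_j$, $s_jvut_k$, $s_kvs_i$ are such paths.

The edge $vu$ leaves all three of these cuts. By (L), a locking multiflow has a path of positive value through $vu$. This path continues from $u$ to some $t_i$ and ends there. Then (L) gives $t_i\in B_i$, a contradiction. ∎

**If part.** We prove the following statement about edge-disjoint paths.

**Theorem 2.1.** *Let $\mathcal A$ contain neither a pairwise crossing triple nor an irregularly crossing pair. Let $G$ be a loopless graph with unit capacities, parallel edges allowed, that is properly inner Eulerian for $\mathcal A$. Then $G$ has a set of edge-disjoint paths containing $\kappa_{A,B}$ $(A,B)$-paths for every $(A,B)\in\mathcal A$.*

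This gives the integral statement of Theorem 1.2: delete the loops and replace each edge $e$ by $c(e)$ parallel edges. For real capacities $c$, apply the integral statement to $2\lfloor kc\rfloor$ and divide the multiflow by $2k$. The result is feasible for $c$, and its $(A,B)$-paths have total value at least $\kappa_{A,B}-|E|/k$ for every $(A,B)\in\mathcal A$. The multiflows for $c$ form a compact set, and a limit point as $k\to\infty$ locks $\mathcal A$.

We need the usual uncrossing fact for graphs with unit capacities.

**Lemma 2.2.** *Let $(A,B)\preceq(C,D)$, let $X$ be a minimum $(A,B)$-cut, and let $Y$ be a minimum $(C,D)$-cut. Then $X\cup Y$ is a minimum $(C,D)$-cut, and no edge joins $X\setminus Y$ to $Y\setminus X$.*

*Proof.* Counting each edge on both sides gives
$$c(X)+c(Y)=c(X\cap Y)+c(X\cup Y)+2c(X\setminus Y,\,Y\setminus X).$$
Here $X\cap Y$ is an $(A,B)$-cut and $X\cup Y$ is a $(C,D)$-cut. Hence $c(X\cap Y)\ge c(X)$ and $c(X\cup Y)\ge c(Y)$. So both inequalities are equalities, and the last term is zero. ∎

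*Proof of Theorem 2.1.* We use induction on $|E|$. Suppose that, for all $(A,B)\in\mathcal A$, every edge $xy$ leaving a minimum $(A,B)$-cut has $y\in B$. Passing to the complementary $(B,A)$-cut shows that also $x\in A$. Then the edges between terminals, taken as one-edge paths, form the required set.

We may therefore fix $(A_0,B_0)\in\mathcal A$, a minimum $(A_0,B_0)$-cut $X_0$, and an edge $xy$ leaving $X_0$ with $y\notin B_0$. Let $\mathcal S$ consist of the triples $(A,B,X)$ such that $(A,B)\in\mathcal A$, $X$ is a minimum $(A,B)$-cut, and $xy$ leaves $X$. Order $\mathcal S$ by
$$(A,B,X)\le(C,D,Y)\quad\text{if}\quad (A,B)\preceq(C,D)\ \text{ and }\ X\subseteq Y .$$

($*1$) *Distinct maximal triples have crossing partial cuts.*

Let $(A,B,X)$ and $(C,D,Y)$ be maximal, with laminar partial cuts. The edge $xy$ joins $X\setminus\overline Y$ to $\overline Y\setminus X$, where $\overline Y=V\setminus Y$ is a minimum $(D,C)$-cut. By Lemma 2.2, $(A,B)$ is not comparable with $(D,C)$. So it is comparable with $(C,D)$, say $(A,B)\preceq(C,D)$. By Lemma 2.2 again, $(C,D,X\cup Y)$ belongs to $\mathcal S$. It lies above both triples, so they are equal. This proves ($*1$).

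Since $\mathcal A$ has no pairwise crossing triple, $\mathcal S$ has at most two maximal triples. Call them $(A_1,B_1,X_1)$ and $(A_2,B_2,X_2)$, allowing them to coincide, with the first above $(A_0,B_0,X_0)$. Since no pair crosses irregularly, $A_1\cup B_1=A_2\cup B_2$. The node $y$ is outside this set, because $A_1\subseteq X_1$ and $B_1\subseteq B_0$.

($*2$) *There is an edge $yz$ with $z\notin X_1\cup X_2$.*

Indeed, $X_i\cup\{y\}$ is an $(A_i,B_i)$-cut for $i=1,2$, so
$$0\le c(X_i\cup\{y\})-c(X_i)=\deg y-2c(X_i,\{y\}).$$
Thus at most half of the edges at $y$ go to $X_1$, and at most half go to $X_2$. The edge $xy$ is counted in both halves, so some edge at $y$ is counted in neither. This proves ($*2$).

Note that $z\ne x$. Let $G'$ arise from $G$ by *splitting off*: replace $xy$ and $yz$ by one new edge $xz$. All degrees keep their parity. The capacity of a cut drops by two if the cut separates $y$ from both $x$ and $z$, and is unchanged otherwise.

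Let $X$ be an $(A,B)$-cut whose capacity drops, where $(A,B)\in\mathcal A$. Passing to the complement if necessary, assume $x,z\in X$ and $y\notin X$. Then $X$ is not a minimum $(A,B)$-cut in $G$. Otherwise $(A,B,X)$ would lie below a maximal triple of $\mathcal S$, giving $z\in X_1\cup X_2$. Moreover, all $(A,B)$-cuts have capacities of the same parity, since
$$c(X)\equiv\sum_{w\in X}\deg w\equiv\sum_{w\in A}\deg w \pmod 2 .$$
Hence $c(X)\ge\kappa_{A,B}+2$ in $G$. It follows that every $\kappa_{A,B}$ is the same in $G'$ as in $G$.

By induction, $G'$ has the required paths. If one of them uses the new edge, put $xy$ and $yz$ back in its place and shorten the resulting walk to a path with the same ends. This gives the required paths in $G$. ∎

## 3 Concluding remarks

**The choice of the edge.** One cannot split off an arbitrary edge at an improper terminal. Let $T=\{a,b,y\}$, let $\mathcal A$ consist of the laminar pair $(\{a\},\{b\})$ and $(\{a\},\{b,y\})$, and let $G$ have just two parallel edges $ay$. The improper terminal $y$ has degree two, but splitting off its edges reduces $\kappa_{\{a\},\{b,y\}}$ from two to zero. So improper terminals cannot simply be eliminated like inner nodes. Our rule never selects these edges, because they lie in no minimum $(\{a\},\{b\})$-cut.

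**Relation to earlier proofs.** Lemma 2.2, the degree count and the parity argument are standard, and for bipartitions of $T$ our induction step is essentially that of [3]. The choice of $xy$ and the order on triples are what replace the two gadgets and the final phase of the proof in [5]. (Our comparisons refer to its preprint version.)

In the only-if part, the path argument for (2.1) replaces the three cases used in [5]. The obstruction for crossing triples is classical; see [10, p. 44], and [4, Theorem A.4] for a proof that also sorts such triples into types. We included it for completeness and claim no novelty for the two trees.

**Weighted multiflows.** The weighted formulation in [5, Theorem 2.1] follows at once. Given $\alpha:\mathcal A\to\mathbf R_+$, let a path have weight equal to the sum of $\alpha(A,B)$ over those $(A,B)\in\mathcal A$ for which it is an $(A,B)$-path. No multiflow has total weight above $\sum\alpha(A,B)\kappa_{A,B}$, and a locking multiflow attains this bound. Thus, for lockable $\mathcal A$ and a properly inner Eulerian network, one integral multiflow is optimal for all $\alpha$.
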